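# A Sharp Finite Sample Efficiency Bound for the Relevance Weighted Median

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose independent observations share a centre and a symmetric error law but have different known scales. Hu and Zidek found that the asymptotic efficiency of the best weighted median, $2/\pi$ for normal errors and $2$ for double exponential errors, does not depend on the scales. We ask what the scales can do in a finite sample. The standard of comparison is the ordinary median of an even number of equally precise observations, having the same total precision, each at least as precise as any in the sample. We characterize the error laws for which the best weighted median, at every tolerance, misses no more often than this standard. They include all normal scale mixtures. For normal errors it follows that the least possible efficiency, measured by coverage probability and with weights chosen for the tolerance, is exactly $1/2$. For double exponential errors the usual weights serve at all tolerances, and their least efficiency in mean squared error is also exactly $1/2$. The proofs rest on a sharp improvement of the Bhattacharyya bound for weighted majority votes.

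*Keywords:* weighted median; relevance weighting; heteroscedasticity; finite sample efficiency; weighted majority; Khintchine inequality.

## 1 Introduction

We consider independent observations $X_i=\mu+\sigma_iZ_i$, $i=1,\dots,n$, whose scales $\sigma_i$ are known and whose errors $Z_i$ have a common symmetric law. The centre $\mu$ is to be estimated by the relevance weighted (REW) median of Hu and Zidek (1993).

In their Examples 3 and 4, those authors compare the best weighted median with the best weighted mean. The first uses weights proportional to $1/\sigma_i$ and the second weights proportional to $1/\sigma_i^2$. The scales then cancel from the asymptotic relative efficiency, so that unequal precision appears to cost the median nothing. That calculation needs every weight to be negligible. The next example shows that something is lost otherwise.

**Example 1 Two Instruments.** *Let $n=2$ and let $\sigma_1$ be slightly smaller than $\sigma_2$. The median with weights proportional to $1/\sigma_i$ is just $X_1$. For any error law with finite variance, its efficiency relative to the weighted mean is barely above $1/2$.*

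Can a more elaborate pattern of scales do worse? One might fear so, since a crowd of crude observations can outvote a precise one. More generally, is there an exact statement behind the cancellation of the scales? We answer both questions. Under a condition satisfied by both of the error laws above, equal scales are the worst case in the sense of Theorem 3, and Example 1 is the worst of all. For normal errors this requires weights adapted to the tolerance of interest, and we show that the requirement cannot be removed.

The finite sample results known to us mostly concern the unweighted median. Chu (1955) bounds its distribution in the iid case, and Hoeffding (1956) compares unweighted counts in heterogeneous and homogeneous trials. Xia (2019), Devroye, Lattanzi, Lugosi and Zhivotovskiy (2023) and Louati (2025) allow unequal scales, with bounds that hold up to constant factors.

The closest work is on weighted majority votes. The Bhattacharyya bound for the optimal vote appears in Gao, Lu and Zhou (2016), Manino, Tran-Thanh and Jennings (2019) and Kontorovich and Avital (2024). Like the exponential bound in Theorem 4 of Hu and Zidek, it gives no positive efficiency as the tolerance shrinks. Kontorovich (2025) and Smirnov (2026) obtain the right order in that range, but not the best constant. We obtain the best possible bound in terms of the Bhattacharyya coefficient. Its limit at zero tolerance is Szarek's (1976) sharp form of the Khintchine inequality.

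Section 2 contains the definitions. Section 3 gives bounds valid for arbitrary populations, and Section 4 the comparison with samples of equal precision. In Section 5 we study the weights $1/\sigma_i$. Section 6 applies the theory to normal, double exponential and log-concave populations, and Section 7 says what remains open. All theorems are proved in Section 8.

## 2 The REW Median and Its Miss Probability

For nonnegative weights $p=(p_1,\dots,p_n)$ with sum 1, the REW median is

$$\hat\xi(p)=\inf\Big\{t:\sum_{i=1}^n p_iI(X_i\le t)\ge 1/2\Big\}.$$

Unless we say otherwise, the $Z_i$ are independent copies of a symmetric variable $Z$. Its tail $q(v)=P(Z>v)$ is continuous, with $0<q(v)<1/2$ for all $v>0$. Define:

- the *pooled scale* and the *relative precisions* $a_i^2$ by
$$\sigma_*=\Big(\sum_i\sigma_i^{-2}\Big)^{-1/2},\qquad a_i=\sigma_*/\sigma_i,\qquad\text{so that }\sum_i a_i^2=1;$$
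- the *equivalent sample size* by $N=1/\max_i a_i^2$;
- the *miss probability* at tolerance $x>0$, and its least value, by
$$R(p,x)=P(|\hat\xi(p)-\mu|>x\sigma_*),\qquad R^*(x)=\min_pR(p,x);$$
- the symmetric beta distribution function, for real $s>0$, by
$$M_s(q)=\int_0^q[t(1-t)]^{s/2-1}dt\Big/\int_0^1[t(1-t)]^{s/2-1}dt.$$

Thus the sample has the total precision of $N$ copies of its best observation. The idea of choosing an estimator to minimize a miss probability at a given tolerance is familiar from Huber (1968).

Suppose the same total precision were divided equally among an even number $s$ of observations. Their ordinary (lower) median would have miss probability

$$2M_s\big(q(x/\sqrt s)\big).$$

This is our standard of comparison. Since $M_2(q)=q$, it equals $P(\sqrt2|Z|>x)$ when $s=2$.

## 3 Bounds for Arbitrary Populations

In this section the $X_i$ are independent and otherwise arbitrary. Fix $t>0$ and numbers $q_i\in(0,1/2)$ such that

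$$P(X_i>\mu+t)\le q_i,\qquad P(X_i<\mu-t)\le q_i. \tag{1}$$

Put $w_i=\frac12\log[(1-q_i)/q_i]$. Let $\eta_i=\pm1$ be independent with $P(\eta_i=1)=q_i$, and set

$$G=P\Big(\sum_i w_i\eta_i>0\Big)+\frac12P\Big(\sum_i w_i\eta_i=0\Big).$$

This is the error probability of the optimal weighted majority of voters who err with probabilities $q_i$ (Nitzan and Paroush 1982). The weights $p_i\propto w_i$ give

$$P(|\hat\xi(p)-\mu|>t)\le 2G.$$

When (1) holds with equality, $2G$ is the least miss probability over all weights (see Lemma 1).

Although $G$ is a sum of $2^n$ terms, it lies between two ratios of one dimensional integrals. For a positive integrable function $h$ on $(0,\infty)$, write

$$T(h)=\int_1^\infty h(u)\,du\Big/\int_0^\infty h(u)\,du .$$

**Theorem 1** *(Two Sided Bound). Let $B(u)=\prod_i\operatorname{sech}(w_iu)$ and $\tilde B(u)=B(u)\operatorname{sech}(u\max_iw_i)$. Then*

$$T(\tilde B)\le 2G\le T(B).$$

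*When the $q_i$ are equal, the left inequality is an equality for odd $n$, and the right one for even $n$.*

The value of $B$ at $u=1$ is the Bhattacharyya coefficient

$$b=\prod_{i=1}^n2\sqrt{q_i(1-q_i)}.$$

**Theorem 2** *(Sharp Bhattacharyya Bound). a) Suppose $0<q_0\le\min_iq_i$, $s>0$ and $b\le[4q_0(1-q_0)]^{s/2}$. Then $G\le M_s(q_0)$.*

*b) In all cases*

$$2G\le1-\sqrt{1-b},$$

*with equality when $n=2$ and $q_1=q_2$.*

The bound cited in the Introduction is $2G\le b$. Part b) improves it for every $b\in(0,1)$ and is attained for every such $b$.

The number $1-2G$ is the total variation distance between the laws of $\eta$ and $-\eta$. Together with the classical upper bound for that distance, part b) gives

$$\sqrt{1-b}\le 1-2G\le\sqrt{1-b^2}.$$

The two sides differ by a factor less than $\sqrt2$.

## 4 Comparison with Samples of Equal Precision

We return to the scale model. Put

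$$w(v)=\frac12\log\frac{1-q(v)}{q(v)},\qquad \beta(v)=-\log[4q(v)(1-q(v))].$$

The best weights at tolerance $x$ are $p_i\propto w(a_ix)$. We shall use two conditions on the error law:

(A) $\beta(v)/v^2$ is nonincreasing on $(0,\infty)$;

(B) $w(v)/v$ is nonincreasing on $(0,\infty)$.

**Theorem 3** *(Equal Scales Are the Worst Case). a) Suppose (A) holds. Then for every $n$, all scales, all $x>0$ and all real $s$ with $0<s\le N$,*

$$R^*(x)\le2M_s\big(q(x/\sqrt s)\big). \tag{2}$$

*Whatever the value of $N$, we also have*

$$R^*(x)\le P(\sqrt2\,|Z|>x). \tag{3}$$

*For equal scales, (2) is an equality when $n=s$ is even, and (3) is an equality when $n=2$.*

*b) Conversely, if (2) holds for every $n$, all scales, all $x>0$ and all even $s\le N$, then (A) holds.*

*c) Condition (A) holds whenever $Z=SY$, with $Y$ standard normal and $S>0$ independent of $Y$. It also follows from (B).*

So under (A), breaking the precision of an even number of equal observations into smaller pieces, of any sizes, never harms the best weighted median. Part c) covers the normal, contaminated normal, Student, logistic and double exponential laws.

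## 5 Weights Which Serve at Every Tolerance

Under (B) the weights need not depend on $x$. The errors may then also be asymmetric and have different laws.

**Theorem 4** *(The Weights $1/\sigma_i$). Suppose the tail $q$ of $Z$ satisfies (B). Let the $Z_i$ be any independent variables with*

$$P(Z_i>v)\le q(v),\qquad P(Z_i<-v)\le q(v)\qquad\text{for all }v>0,$$

*and let $p_i\propto1/\sigma_i$. Then (2), for $0<s\le N$, and (3) hold for all $x>0$ with $R(p,x)$ in place of $R^*(x)$. In particular,*

$$E(\hat\xi(p)-\mu)^2\le2\sigma_*^2\,EZ^2 .$$

Since $w(0)=0$, condition (B) holds whenever $w$ is concave. For the logistic law $w$ is linear. For the double exponential law $2w(v)=\log(2e^v-1)$, whose derivative $2/(2-e^{-v})$ decreases.

## 6 Applications

We begin with normal errors. The best weighted mean $\hat\mu$ is then $N(\mu,\sigma_*^2)$. With $\bar\Phi=1-\Phi$, define the *efficiency at tolerance $x$* by

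$$R(p,x)=2\bar\Phi\big(x\sqrt{\operatorname{eff}(p,x)}\big).$$

It is the fraction of the total precision that $\hat\mu$ would need in order to match the miss probability of $\hat\xi(p)$. Let $\operatorname{eff}^*(x)=\max_p\operatorname{eff}(p,x)$. The maximum is attained at $p_i\propto\log[\Phi(a_ix)/\bar\Phi(a_ix)]$.

**Theorem 5** *(Normal Populations). Let the $X_i\sim N(\mu,\sigma_i^2)$ be independent.*

*a) For every $n$, all variances and all $x>0$,*

$$\operatorname{eff}^*(x)\ge\max\Big\{\frac12,\ \Big(1-\frac1{2N}\Big)\Big(\frac2\pi-\frac{x^2}{32N}\Big)\Big\}.$$

*For two equal variances, $\operatorname{eff}^*(x)=1/2$ at every $x$.*

*b) There are variances for which no single $p$ has $\operatorname{eff}(p,x)\ge1/2$ at all $x$. For $p_i\propto1/\sigma_i$, the infimum of $\operatorname{eff}(p,x)$ over $n$, the variances and $x$ is $0$.*

*c) Nevertheless, the weights $p_i\propto1/\sigma_i$ always satisfy*

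$$\frac{\operatorname{Var}\hat\mu}{E(\hat\xi(p)-\mu)^2}\ge\max\Big\{\frac{12}{\pi^3},\ \frac2\pi\Big(1-\frac1N\Big)\Big\}.$$

**Remarks 1** *1. At a fixed tolerance, the shortfall from the asymptotic value $2/\pi$ is at most of order $1/N$, uniformly in the variances. For example, $N=20$ and $x=2.5$ give $\operatorname{eff}^*(x)>0.61$.*

*2. The best weights tend to those of Hu and Zidek, $p_i\propto 1/\sigma_i$, as $x\to0$. As $x\to\infty$ they tend to those of the weighted mean, $p_i\propto 1/\sigma_i^2$.*

**Example 2 Double Exponential Populations.** *Let $X_i$ have density $(2\sigma_i)^{-1}\exp(-|t-\mu|/\sigma_i)$, and take $p_i\propto1/\sigma_i$.*

**Analysis of Example 2.** Here $q(v)=e^{-v}/2$ and $\operatorname{Var}\hat\mu=2\sigma_*^2$. Theorem 4 gives

$$R(p,x)\le e^{-x/\sqrt2},\qquad \frac{\operatorname{Var}\hat\mu}{E(\hat\xi(p)-\mu)^2}\ge\frac12 .$$

Both are equalities for two equal scales. Integrating (2) shows more: for every even $s\le N$, the efficiency in mean squared error is at least that of the ordinary median of $s$ iid observations.

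**Example 3 Log-concave Populations.** *Let the $X_i$ be independent with log-concave densities $f_i$ and common median $\mu$. The densities need not be symmetric or of the same shape. Take the asymptotically optimal weights $p_i\propto f_i(\mu)$, for which the asymptotic variance formula gives $V=1/[4\sum_if_i(\mu)^2]$.*

**Analysis of Example 3.** Put $\sigma_i=1/[2f_i(\mu)]$, so that $\sigma_*^2=V$. The distribution and survival functions of a log-concave density are log-concave (Prékopa 1973). Their logarithms therefore lie below their tangents at $\mu$. Hence both tails of $Z_i=(X_i-\mu)/\sigma_i$ are at most $e^{-v}/2$, and Theorem 4 yields

$$P(|\hat\xi(p)-\mu|>x\sqrt V)\le e^{-x/\sqrt2},\qquad E(\hat\xi(p)-\mu)^2\le4V.$$

**Remarks 2** *1. By Example 2, neither bound in Example 3 can be improved.*

*2. Sharpness in these two examples does not depend on how ties are broken, since Example 1 approaches equality without ties.*

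## 7 Discussion

Under (A), the asymptotic cancellation of the scales has an exact one sided counterpart. Unequal scales may help the best weighted median, but they cannot make it worse than the equal precision standard (2). For the two error laws studied by Hu and Zidek, the least efficiency is $1/2$, in the senses stated in Section 6.

The constant is related to a classical one. Take $w_i=\delta a_i$ in Theorem 2 b) and let $\delta\to0$. By (4) below, $1-2G\sim\delta E|\sum a_i\epsilon_i|$ for independent fair signs $\epsilon_i$, while $\sqrt{1-b}\sim\delta/\sqrt2$. We recover Szarek's inequality $E|\sum a_i\epsilon_i|\ge1/\sqrt2$. Our proof does not use that inequality. It does borrow from Haagerup (1981) the separate treatment of a dominant coefficient.

We have not determined the least efficiency in *mean squared error* of the weights $1/\sigma_i$ under *normal* errors. By Theorem 5 c) and Example 1, it lies between $12/\pi^3\approx0.387$ and $1/2$. We conjecture that it is $1/2$; a counterexample would need $N<4.66$. Our argument also uses a symmetry special to the median, and we make no claim for other quantiles.

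## 8 Proofs of the Theorems

Write $\chi(y)=(1+\operatorname{sgn}y)/2$, with $\operatorname{sgn}0=0$, so that $G=E\chi(w\cdot\eta)$. The first lemma restates the optimality of log-odds weights (Nitzan and Paroush 1982).

**Lemma 1** *Under (1), the weights $p\propto w$ give $P(|\hat\xi(p)-\mu|>t)\le2G$. If (1) holds with equality, then $2G$ is the minimum of this probability over all $p$. Moreover $G\le\min_iq_i$.*

**Proof.** We have $\hat\xi(p)>\mu+t$ exactly when $\sum p_iI(X_i>\mu+t)>1/2$. Likewise $\hat\xi(p)<\mu-t$ exactly when $\sum p_iI(X_i<\mu-t)\ge1/2$. Both events are increasing in the indicators. So for any $p$,

$$P(|\hat\xi(p)-\mu|>t)\le P(p\cdot\eta>0)+P(p\cdot\eta\ge0)=2E\chi(p\cdot\eta),$$

with equality when (1) holds with equality.

For $\epsilon\in\{-1,1\}^n$ we have $P(\eta=\epsilon)=e^{-w\cdot\epsilon}/\prod_i2\cosh w_i$. Pairing $\epsilon$ with $-\epsilon$ gives

$$2E\chi(p\cdot\eta)=1-\frac{\sum_\epsilon\operatorname{sgn}(p\cdot\epsilon)\sinh(w\cdot\epsilon)}{\prod_i2\cosh w_i}. \tag{4}$$

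Every term of the sum is largest when $p\propto w$. Putting all the weight on index $i$ makes the left side $2q_i$, so $G\le q_i$. □

**Lemma 2** *Let $h_1,h_2$ be positive and integrable on $(0,\infty)$, and let $r=h_1/h_2$. If $r(u)\ge r(1)$ for $u\le1$ and $r(u)\le r(1)$ for $u\ge1$, then $T(h_1)\le T(h_2)$.*

**Proof.** We have $\int_1^\infty h_1\le r(1)\int_1^\infty h_2$ and $\int_0^1h_1\ge r(1)\int_0^1h_2$. Thus the odds $T/(1-T)$ are no larger for $h_1$ than for $h_2$. □

**Proof of Theorem 1.** For $u\ge0$, let $g(u)$ be the expectation of $\chi(w\cdot\eta)$ when

$$P(\eta_i=1)=q_i(u)=1/(1+e^{2w_iu}).$$

Then $g(0)=1/2$, $g(1)=G$ and $g(\infty)=0$. Hence $2G=T(-g')$.

We differentiate one coordinate at a time, as in Russo's (1981) formula. The expectation is affine in each $q_j(u)$, and $q_j'(u)=-\frac12w_j\operatorname{sech}^2(w_ju)$. For a choice of signs $(\epsilon_i)_{i\ne j}$, put

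$$y=\sum_{i\ne j}w_i\epsilon_i,\qquad d_j(y)=\chi(y+w_j)-\chi(y-w_j).$$

Then

$$-g'(u)=\sum_j\frac{w_j}{2}\operatorname{sech}^2(w_ju)\sum_{(\epsilon_i)_{i\ne j}}d_j(y)\frac{e^{-uy}}{\prod_{i\ne j}2\cosh(w_iu)}.$$

The function $d_j$ is even and nonnegative, and it vanishes for $|y|>w_j$. Reversing all the signs lets us replace $e^{-uy}$ by $\cosh(uy)$. Therefore

$$\frac{-g'(u)}{B(u)}=2^{-n}\sum_j\ \sum_{(\epsilon_i)_{i\ne j}}w_j\,d_j(y)\,\frac{\cosh(uy)}{\cosh(uw_j)}. \tag{5}$$

The coefficients $w_jd_j(y)$ do not depend on $u$, and they are not all zero because $g$ is not constant.

In every nonzero term $|y|\le w_j$. The ratio of hyperbolic cosines then has logarithmic derivative $y\tanh(uy)-w_j\tanh(uw_j)\le0$. So (5) is nonincreasing, and Lemma 2 gives $T(-g')\le T(B)$.

After multiplication by $\cosh(u\max_iw_i)$, every term of (5) is nondecreasing. So $\tilde B/(-g')$ is nonincreasing, and Lemma 2 gives $T(\tilde B)\le T(-g')$.

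Finally, suppose the $w_i$ are equal. For even $n$ only $|y|=w_1$ contributes, so $-g'$ is proportional to $B$. For odd $n$ only $y=0$ contributes, so $-g'$ is proportional to $\tilde B$. □

**Proof of Theorem 2.** a) Let $w_0=\frac12\log[(1-q_0)/q_0]$, so that $w_0\ge w_i$ for all $i$. The substitution $t=1/(1+e^{2w_0u})$ gives $\operatorname{sech}^2(w_0u)=4t(1-t)$ and $du=-dt/[2w_0t(1-t)]$. Hence

$$T\big(\operatorname{sech}^s(w_0\,\cdot)\big)=2M_s(q_0). \tag{6}$$

Put $s_i=\log\cosh w_i/\log\cosh w_0$. The hypothesis on $b$ says that $\sum_is_i\ge s$. Consider

$$D_i(u)=\log\cosh(w_iu)-s_i\log\cosh(w_0u).$$

We have $D_i(0)=D_i(1)=0$ and

$$D_i'(u)=\tanh(w_0u)\,[w_i\rho_i(u)-s_iw_0],\qquad\rho_i(u)=\frac{\tanh(w_iu)}{\tanh(w_0u)}.$$

The function $\rho_i$ is nondecreasing, because

$$\frac{u\rho_i'(u)}{\rho_i(u)}=\frac{2w_iu}{\sinh(2w_iu)}-\frac{2w_0u}{\sinh(2w_0u)}\ge0 .$$

By Rolle's theorem $D_i'$ vanishes at some point of $(0,1)$. It is therefore nonpositive before that point and nonnegative after it. It follows that $D_i\le0$ on $[0,1]$ and $D_i\ge0$ on $[1,\infty)$. Consequently the ratio

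$$\frac{B(u)}{\operatorname{sech}^s(w_0u)}=\exp\Big(-\sum_iD_i(u)\Big)\,[\operatorname{sech}(w_0u)]^{\sum_is_i-s}$$

satisfies the hypothesis of Lemma 2. Theorem 1 and (6) now give $2G\le T(B)\le2M_s(q_0)$.

b) Let $q_0=(1-\sqrt{1-b})/2$, so that $4q_0(1-q_0)=b$. If some $q_i<q_0$, then $G<q_0$ by Lemma 1. Otherwise part a) with $s=2$ gives $G\le q_0$. When $n=2$ and $q_1=q_2$, we have $G=q_1^2+q_1(1-q_1)=q_1=q_0$. □

In the next two proofs we use the fact that

$$w^{-2}\log\cosh w=\int_0^1\frac{\tanh(wu)}{w}\,du\quad\text{is decreasing in }w>0. \tag{7}$$

**Proof of Theorem 3.** a) With $t=x\sigma_*$ and $q_i=q(a_ix)$, condition (1) holds with equality. So $R^*(x)=2G$.

Let $s\le N$ and $z=x/\sqrt s$. Then $a_ix\le z$ for all $i$, and $q_0=q(z)\le\min_i q_i$. By (A),

$$-2\log b=\sum_i\beta(a_ix)\ge\frac{\beta(z)}{z^2}\sum_ia_i^2x^2=s\beta(z).$$

Theorem 2 a) gives (2).

If $N\ge2$, then (3) is the case $s=2$. If $N<2$, Lemma 1 gives $R^*(x)\le2q(x/\sqrt N)\le2q(x/\sqrt2)$. The equality statements follow from Theorem 1 and (6).

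b) Fix even integers $0<s<m$ and $z>0$, and put $v=z\sqrt{s/m}$. For a positive integer $k$, take $km$ observations of equal scale and $x=z\sqrt{ks}$. By Theorem 1 and (6), $R^*(x)=2M_{km}(q(v))$. So the hypothesis gives

$$M_{km}(q(v))\le M_{ks}(q(z)).$$

For $q<1/2$ we have $M_r(q)^{2/r}\to4q(1-q)$ as $r\to\infty$, since $L^r$ norms tend to the supremum norm. Taking $k$th roots and letting $k\to\infty$ yields $m\beta(v)\ge s\beta(z)$. That is, $\beta(v)/v^2\ge\beta(z)/z^2$. The ratio $s/m$ can be any rational in $(0,1)$, so (A) follows by continuity.

c) Let $Z'=S'Y'$ be an independent copy of $Z=SY$. Following Pólya (1949), write $(Y,Y')$ in polar coordinates $(\varrho,\Theta)$. They are independent, $\Theta$ is uniform, and $P(\varrho>r)=e^{-r^2/2}$. Then

$$e^{-\beta(v)}=P(\max(|Z|,|Z'|)>v)=Ee^{-Wv^2},\qquad W=\frac1{2\max(S^2\cos^2\Theta,\ S'^2\sin^2\Theta)}. \tag{8}$$

A Laplace transform is log-convex. So $\beta$ is a concave function of $v^2$ vanishing at $0$, and (A) follows.

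Under (B), write

$$\frac{\beta(v)}{v^2}=2\,\frac{\log\cosh w(v)}{w(v)^2}\Big(\frac{w(v)}v\Big)^2.$$

Since $w$ is nondecreasing, (7) and (B) show that both factors are nonincreasing. □

**Proof of Theorem 4.** Let $s\le N$, $z=x/\sqrt s$ and $w_0=w(z)$. This time put

$$w_i=(a_ix/z)\,w_0,\qquad q_i=1/(1+e^{2w_i}).$$

Since $a_ix\le z$, we have $w_i\le w_0$. By (B) we also have $w_i\le w(a_ix)$, so $q_i\ge q(a_ix)$. Thus (1) holds with $t=x\sigma_*$. The $w_i$ are proportional to $1/\sigma_i$, and Lemma 1 gives $R(p,x)\le2G$.

By (7),

$$-\log b=\sum_i\log\cosh w_i\ge\sum_i(w_i/w_0)^2\log\cosh w_0=s\log\cosh w_0 .$$

Theorem 2 a), with $q_0=q(z)$, proves (2) for $R(p,x)$. It also proves (3) when $N\ge2$.

When $N<2$, use the same construction with $s=N$. Then $\max_iw_i=w_0$, and Lemma 1 gives $G\le q(x/\sqrt N)\le q(x/\sqrt2)$.

Integrating (3) against $2x\,dx$ bounds the mean squared error. □

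To prove Theorem 5 we need a bound of Wallace (1959), originally stated for Student's distribution. We include the short proof.

**Lemma 3** *For $s>1/2$ and $0<q<1/2$, with $\beta=-\log[4q(1-q)]$,*

$$M_s(q)\le\bar\Phi\big(\sqrt{(s-1/2)\beta}\,\big).$$

**Proof.** Substitute $4t(1-t)=e^{-\beta u^2}$ for $t<1/2$ in the definition of $M_s$. This gives $2M_s(q)=T(h)$, where

$$h(u)=e^{-(s-1/2)\beta u^2/2}\Big[\frac{\beta u^2/2}{\sinh(\beta u^2/2)}\Big]^{1/2}.$$

The last factor is decreasing, so Lemma 2 applies. □

**Proof of Theorem 5.** For the standard normal law, the variable $W$ in (8) is distributed as $1/(2\cos^2\Theta)$ with $\Theta$ uniform on $(0,\pi/4)$. Hence $1/2\le W\le1$ and $EW=2/\pi$.

a) The bound $1/2$ and its equality case follow from (3) and Theorem 3 c).

Hoeffding's (1963) lemma states that $Ee^{\lambda(W-EW)}\le e^{\lambda^2L^2/8}$ when $W$ lies in an interval of length $L$. With (8) it gives $\beta(z)\ge2z^2/\pi-z^4/32$. By (2) with $s=N$, and Lemma 3,

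$$x^2\operatorname{eff}^*(x)\ge(N-\tfrac12)\,\beta(x/\sqrt N)\ge x^2\Big(1-\frac1{2N}\Big)\Big(\frac2\pi-\frac{x^2}{32N}\Big).$$

b) Let $J$ be a set of indices with $\sum_Jp_i\ge1/2$. If $X_i<\mu-x\sigma_*$ for all $i\in J$, the median misses. So $R(p,x)\ge\prod_J\bar\Phi(a_ix)$. Since $\log\bar\Phi(v)\sim-v^2/2$ as $v\to\infty$,

$$\limsup_{x\to\infty}\operatorname{eff}(p,x)\le\sum_{i\in J}a_i^2. \tag{9}$$

Take $p\propto a\propto(k,1,\dots,1)$ with $k$ ones, and let $J$ consist of the last $k$ indices. The right side of (9) is $1/(k+1)$. This proves the second assertion.

For the first, take $a_1^2=1/4$ and $k$ further observations with $a_i^2=3/(4k)$. Suppose $\operatorname{eff}(p,x)\ge1/2$ for all $x$. By (9), every set with $\sum_Ja_i^2<1/2$ has weight less than $1/2$.

Suppose that $X_1$ and more than $k/3$ of the other observations exceed $\mu+\sigma_*$. The remaining indices have $\sum a_i^2<1/2$, so $\hat\xi(p)>\mu+\sigma_*$. The same argument applies below $\mu-\sigma_*$. Hence

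$$R(p,1)\ge2\bar\Phi(1/2)\,P(C_k>k/3),$$

where $C_k$ is binomial with $k$ trials and success probability $\bar\Phi(\sqrt{3/(4k)})$. This success probability tends to $1/2$, so $P(C_k>k/3)\to1$. For large $k$ we get $R(p,1)>2\bar\Phi(1/\sqrt2)$, a contradiction.

c) Let $c=\sqrt{2/\pi}$ and let $\phi$ be the standard normal density. By (8) and $W\ge1/2$,

$$w'(v)=\frac{2\phi(v)}{Ee^{-Wv^2}}\ge2\phi(0)=c.$$

Thus $\bar\Phi(v)\le1/(1+e^{2cv})$. This logistic tail satisfies (B). By Theorem 4, for both $s=2$ and $s=N$,

$$R(p,x)\le2M_s\Big(\frac1{1+e^{2cx/\sqrt s}}\Big)=P\Big(\frac{\sqrt s}{2c}\Big|\log\frac{\Gamma}{\Gamma'}\Big|>x\Big),$$

where $\Gamma$ and $\Gamma'$ are independent gamma variables of shape $s/2$. Since $\operatorname{Var}\log\Gamma=\sum_{j\ge0}(j+s/2)^{-2}$,

$$\frac{E(\hat\xi(p)-\mu)^2}{\sigma_*^2}\le\frac{\pi s}4\sum_{j\ge0}\frac1{(j+s/2)^2}.$$

For $s=2$ the right side is $\pi^3/12$. For $s=N>1$, convexity bounds the sum by $\int_{(N-1)/2}^\infty y^{-2}dy=2/(N-1)$, so the right side is at most $\frac\pi2N/(N-1)$. For $N=1$ the second bound in c) is trivial. □

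## References

[1] Chu, J.T. (1955). On the distribution of the sample median, *Ann. Math. Statist.* 26, 112-116.

[2] Devroye, L., Lattanzi, S., Lugosi, G. and Zhivotovskiy, N. (2023). On mean estimation for heteroscedastic random variables, *Ann. Inst. H. Poincaré Probab. Statist.* 59, 1-20.

[3] Gao, C., Lu, Y. and Zhou, D. (2016). Exact exponent in optimal rates for crowdsourcing, *Proc. Mach. Learn. Res.* 48, 603-611.

[4] Haagerup, U. (1981). The best constants in the Khintchine inequality, *Studia Math.* 70, 231-283.

[5] Hoeffding, W. (1956). On the distribution of the number of successes in independent trials, *Ann. Math. Statist.* 27, 713-721.

[6] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables, *JASA* 58, 13-30.

[7] Hu, F. and Zidek, J.V. (1993). A relevance weighted nonparametric quantile estimator. Department of Statistics, University of British Columbia.

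[8] Huber, P.J. (1968). Robust confidence limits, *Z. Wahrsch. Verw. Gebiete* 10, 269-278.

[9] Kontorovich, A. (2025). On the tensorization of the variational distance, *Electron. Commun. Probab.* 30, no. 32.

[10] Kontorovich, A. and Avital, A. (2024). Sharp bounds on aggregate expert error, arXiv:2407.16642.

[11] Louati, S. (2025). Performance of the empirical median for location estimation in heteroscedastic settings, arXiv:2501.16956.

[12] Manino, E., Tran-Thanh, L. and Jennings, N.R. (2019). On the efficiency of data collection for multiple naïve Bayes classifiers, *Artificial Intelligence* 275, 356-378.

[13] Nitzan, S. and Paroush, J. (1982). Optimal decision rules in uncertain dichotomous choice situations, *Internat. Econom. Rev.* 23, 289-297.

[14] Pólya, G. (1949). Remarks on computing the probability integral in one and two dimensions, *Proc. Berkeley Symp. Math. Statist. Probab.*, 63-78.

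[15] Prékopa, A. (1973). On logarithmic concave measures and functions, *Acta Sci. Math. (Szeged)* 34, 335-343.

[16] Russo, L. (1981). On the critical percolation probabilities, *Z. Wahrsch. Verw. Gebiete* 56, 229-237.

[17] Smirnov, G. (2026). TV between Bernoulli products, up to constants, arXiv:2609.19222.

[18] Szarek, S.J. (1976). On the best constants in the Khinchin inequality, *Studia Math.* 58, 197-208.

[19] Wallace, D.L. (1959). Bounds on normal approximations to Student's and the chi-square distributions, *Ann. Math. Statist.* 30, 1121-1130.

[20] Xia, D. (2019). Non-asymptotic bounds for percentiles of independent non-identical random variables, *Statist. Probab. Lett.* 152, 111-120.
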